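# Limit Laws for the Condition Numbers of the $X$ Factor in the $QX$ Decomposition of Random Centrosymmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burnik's $QX$ decomposition writes a centrosymmetric matrix as a perplectic orthogonal matrix times a double-cone matrix $X$. We determine the typical size of the condition numbers of $X$ for a random $m\times n$ centrosymmetric matrix with $m\ge n$ both even. For i.i.d. centered subgaussian free entries, the norm-wise condition number has order $\sqrt{m/(m-n+2)}$ in probability. If $m-n$ is fixed, this number divided by $\sqrt n$ has a limit law that does not depend on the entry distribution, and we find its exact tail asymptotics. A limit law for the $R$ factor of the $QR$ factorization follows. For Gaussian entries and $n/m\to y\in(0,1]$, the component-wise condition number divided by $n^3$ has an explicit Fréchet limit. If also $y<1$, the mixed condition number is asymptotic to an explicit multiple of $\sqrt n$.

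*Keywords:* $QX$ decomposition; Random centrosymmetric matrix; Norm-wise, mixed and component-wise condition numbers; Universality; Fréchet law.

## 1. Introduction

Let $J$ denote the reversal matrix of the appropriate order. A real matrix $A$ is centrosymmetric if $JAJ=A$. Throughout, $A$ is $m\times n$ with
$$m=2p,\qquad n=2l,\qquad d=p-l\ge 0 .$$
There are then $B_1,B_2\in\mathbb R^{p\times l}$ such that
$$A=\begin{bmatrix}B_1&B_2J\\ JB_2&JB_1J\end{bmatrix}=V_m\begin{bmatrix}W_+&0\\0&W_-\end{bmatrix}V_n^T,\qquad W_\pm=B_1\pm B_2,\qquad V_n=\frac1{\sqrt2}\begin{bmatrix}I&I\\J&-J\end{bmatrix}.$$
We call $W_\pm$ the *halves* of $A$. If $A$ has full column rank, let $W_\pm=Q_\pm R_\pm$ be the thin $QR$ factorizations with positive diagonals. The thin $QX$ decomposition [2, 14] is
$$A=QX,\qquad Q=V_m\,{\rm diag}(Q_+,Q_-)V_n^T,\qquad X=V_n\,{\rm diag}(R_+,R_-)V_n^T.\tag{1.1}$$

Lv and Zheng [9] gave a first-order perturbation analysis of (1.1), parallel to that of Chang, Paige and Stewart [3] for $QR$. Farooq, Khan, Rani and Rahim [7] obtained rigorous bounds governed by a matrix $G_X$, together with formulas for mixed and component-wise condition numbers. Farooq [6] has since treated multiplicative perturbations and their structured condition numbers. These results are deterministic. In the experiments of [7], however, $\|G_X\|_2$ stays below 31 on square test matrices whose reported condition numbers reach the thousands. This suggests a question: *how large are the condition numbers of $X$ for a typical centrosymmetric matrix?*

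For $\kappa_2(A)=\|A\|_2\|A^\dagger\|_2$ and unstructured matrices, the corresponding question was answered by Edelman [5] for Gaussian entries, and Tao and Vu [15] proved universality. Combined with $\|G_X\|_2\le\sqrt2\,\kappa_2(A)$, their results give an upper bound of order $n$ in the square case. Urschel [16] found a limit law for the growth factor of unpivoted elimination on Gaussian matrices. Jana and Rani [8] studied the eigenvalues of random centrosymmetric matrices. We know of no earlier determination of the order or limit law of the condition numbers of $X$, or of those of $R$.

We use two models, in which the value of the variance is only a normalization.

* **(S)** The pairs $((B_1)_{ij},(B_2)_{ij})$ are independent copies of a fixed pair of uncorrelated, centered, subgaussian variables of variance $1/2$. This includes i.i.d. centered subgaussian free entries.
* **(G)** All entries of $B_1$ and $B_2$ are independent $N(0,1/2)$.

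Under (S), each half has i.i.d. entries of variance one. The halves are uncorrelated but need not be independent. For random signs, for example, they have complementary supports.

Section 2 shows that under (S) the correct order in the square case is $\sqrt n$, with a universal limit law. Section 3 treats the mixed and component-wise condition numbers under (G). Section 4 compares the results with the tables of [7], and Section 5 concludes. We first fix the notation and recall the tools.

The *depth* of an index $i\in\{1,\dots,n\}$ is $h(i)=l+1-\min(i,n+1-i)$, so the two middle indices have depth one. Let $P_h$ be the diagonal projector onto the indices of depth at most $h$, and put
$$\Pi_h=P_h-P_{h-1},\qquad \bar P_h=\tfrac12(P_h+P_{h-1}).$$
The double cone is the set of $(i,j)$ with $h(j)\le h(i)$. Both $X$ and $X^{-1}$ vanish outside it. The entrywise mask ${\rm upx}$ of [7, 9] is given by $\Pi_h\,{\rm upx}(F)=\Pi_hF\bar P_h$. Define
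$$\mathcal G_X(E)={\rm upx}\big(EX^{-1}+X^{-T}E^T\big)X,\qquad E\in\mathbb R^{n\times n}.\tag{1.2}$$
For centrosymmetric $\Delta A$, the first-order change in $X$ is $\mathcal G_X(Q^T\Delta A)$. The matrix $G_X$ of [7] represents $\Delta A\mapsto\mathcal G_X(Q^T\Delta A)$ on all of $\mathbb R^{m\times n}$.

Norms of maps between matrix spaces are induced by the Frobenius norm, so $\|G_X\|_2=\|\mathcal G_X\|$. The norm-wise condition number $\kappa_X$ is the norm of $\mathcal G_X$ restricted to centrosymmetric $E$. By (1.1),
$$\kappa_X=\max_\pm\kappa_R(W_\pm)\le\|G_X\|_2.\tag{1.3}$$
Here $\kappa_R$ is the condition number of the $R$ factor [3], that is, the norm of $E\mapsto{\rm up}(ER^{-1}+R^{-T}E^T)R$. The mask ${\rm up}$ keeps the strict upper triangle and half of the diagonal.

For either half $W=[W_h'\ \ W_h'']$, let $W_h''$ consist of the last $h$ columns. Partition its triangular factor accordingly and put
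$$R=\begin{bmatrix}R_{11}&R_{12}\\0&T_h\end{bmatrix},\qquad Z_h=(W_h')^\dagger W_h''=R_{11}^{-1}R_{12}.$$
Block multiplication gives $\|P_hX\|_2=\max_\pm\|T_h\|_2$ and
$$\beta_h:=\|X^{-1}(I-P_h)\|_2=\max_\pm\|(W_h')^\dagger\|_2,\qquad \theta_h:=\|X^{-1}P_hX\|_2=\max_\pm\left\|\begin{bmatrix}-Z_h\\ I_h\end{bmatrix}\right\|_2.\tag{1.4}$$
We write $\nu_h=h+d+1$, and $\Rightarrow$ for convergence in distribution. Positive constants $C,c$ may depend on the entry distribution and may change from line to line.

**Lemma 1.1.** *Let $\Omega$ be a $p\times k$ matrix with i.i.d. centered subgaussian entries of variance one. In (i) and (iii), assume $k\le p$ and put $\nu=p-k+1$.*

(i) [11, Theorems 1.1 and 4.1] *For $t>0$,*
$$\mathbb P\big(\sigma_{\min}(\Omega)\le \nu/(t\sqrt p)\big)\le (C/t)^\nu+e^{-cp}.$$
*For Gaussian entries the last term can be omitted (see [4]; the case $k=1$ is elementary). If $\nu<cp$, the distance $\delta$ of one column from the span of the others satisfies $\mathbb P(\delta<\sqrt\nu/t)\le(C/t)^\nu+e^{-cp}$.*

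(ii) [12, Theorem 3.2 and Corollary 2.4] *For a fixed matrix $M\neq0$, a column $w$ of $\Omega$, and $t\ge1$,*
$$\mathbb P\big(\|M\Omega\|_2>Ct(\|M\|_F+\sqrt k\|M\|_2)\big)\le2e^{-t^2k},\qquad \mathbb P\big(\|Mw\|_2<\tfrac12\|M\|_F\big)\le2e^{-c\|M\|_F^2/\|M\|_2^2}.$$

(iii) [10, Section 3.2] *If $\Omega$ is Gaussian, its $R$ factor has independent entries, which are $N(0,1)$ above the diagonal and $\chi_{p-i+1}$ in position $(i,i)$. If $w$ is an independent standard Gaussian vector, then $\|\Omega^\dagger w\|_2^2$ is distributed as a ratio $\chi_k^2/\chi_\nu^2$ of independent variables.*

**Lemma 1.2** [1, Theorem 3.2]**.** *Suppose that random vectors satisfy $Y_{n,M}\Rightarrow Y^{(M)}$ for each $M$, that $Y^{(M)}\Rightarrow Y$, and that $\lim_M\limsup_n\mathbb P(\|Y_n-Y_{n,M}\|>\varepsilon)=0$ for all $\varepsilon>0$. Then $Y_n\Rightarrow Y$.*

By Lemma 1.1(i), $A$ is rank deficient with probability at most $2e^{-cp}$. On that event we set all condition numbers equal to $\infty$. This does not affect any limit below.

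## 2. Norm-wise Condition Numbers

The main point is that a row of $X$ becomes less sensitive as its depth increases. For fixed $d$, the condition number is therefore decided near the center of the double cone.

### 2.1. Order of Magnitude

**Lemma 2.1.** *Under (S), there are random variables $\tau\ge1$ and $\alpha_0\ge\dots\ge\alpha_{l-1}\ge1$ such that, for $t\geq 1$,*
$$\mathbb P(\tau>Ct)\le16e^{-t^2},\qquad \mathbb P(\alpha_K>t)\le(C/t)^{\nu_K}+ne^{-cp},\tag{2.1}$$
*and, whenever $A$ has full rank and $0\le K<l$,*
$$\theta_K\le4\tau\alpha_K\sqrt{p/\nu_K},\qquad \|(I-P_K)\mathcal G_X\|\le8\tau\alpha_K\sqrt{p/\nu_K}.\tag{2.2}$$
*Under (G), the term $ne^{-cp}$ can be omitted.*

*Proof.* Put $\alpha_K=1+\max_{K\le h<l}\nu_h\beta_h/\sqrt p$. Let $\tau$ be the least number $\ge1$ such that
$$\|MW_h''\|_2\le\tau\big(\|M\|_F+\sqrt h\|M\|_2\big)$$
for both halves, all $1\le h\le l$, and both choices $M=(W_h')^\dagger$ and $M=I-W_h'(W_h')^\dagger$. Since $W_h'$ and $W_h''$ are independent, (2.1) follows from Lemma 1.1(i), (ii) by summing geometric series over $h$.

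The second choice of $M$ gives $\|T_h\|_2\le2\tau\sqrt{\nu_h}$. For the first choice, interlacing of singular values gives, for $K\le h<l$,
$$\|(W_h')^\dagger\|_F^2\le\sum_{j=h}^{l-1}\beta_j^2\le 2\alpha_K^2\,p/\nu_h .$$
As $\nu_h\le2p$, it follows that
$$\theta_h\le1+(\sqrt2+1)\tau\alpha_K\sqrt{p/\nu_h}\le4\tau\alpha_K\sqrt{p/\nu_K},\qquad K\le h\le l.$$

Now consider the two terms of (1.2). The first contributes
$$(I-P_K)\,{\rm upx}(EX^{-1})X=\sum_{h>K}\Pi_hE\,X^{-1}\bar P_hX .$$
The summands occupy disjoint rows, so the Frobenius norm is at most $\max_{h\ge K}\theta_h\|E\|_F$.

For the second term, set $a_0=K$ and $a_{s+1}=\min(l,a_s+\nu_{a_s})$ until $l$ is reached. For $a=a_s$ and $b=a_{s+1}$ we have $\nu_a=2^s\nu_K$, $\nu_b\le2\nu_a$, and
$$(P_b-P_a)\,{\rm upx}(X^{-T}E^T)X={\rm upx}\big((P_b-P_a)X^{-T}E^T\big)P_bX .$$
The Frobenius norm of this matrix is at most
$$\beta_a\|P_bX\|_2\|E\|_F\le\tau\alpha_K\sqrt{8p/(2^s\nu_K)}\,\|E\|_F.$$
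Summing the squares over $s$ bounds the second term by $4\tau\alpha_K\sqrt{p/\nu_K}\,\|E\|_F$. This proves (2.2). ∎

**Theorem 2.2.** *Assume (S). For every $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$ such that, for all even $m\ge n\ge n_\varepsilon$, with probability at least $1-\varepsilon$,*
$$C_\varepsilon^{-1}\sqrt{\frac m{m-n+2}}\le\kappa_X\le\|G_X\|_2\le C_\varepsilon\sqrt{\frac m{m-n+2}} .$$

*Proof.* Since $m/(m-n+2)=p/\nu_0$, the upper bound is Lemma 2.1 with $K=0$.

For the lower bound, fix one half and take $E=e_iv^T$ with $i=l-h+1$. Row $i$ of ${\rm up}(ER^{-1}+R^{-T}E^T)R$ equals $v^TR^{-1}{\rm diag}(0,I_h)R$. Hence $\kappa_X^2\ge1+\|Z_h\|_2^2$.

Choose $h=\min(d+h_0,\lfloor l/2\rfloor)$ for a constant $h_0$, and put $k=l-h\ge l/2$. Let $\delta_i$ be the distance of column $i$ of $W_h'$ from the span of its other columns. When $W'_h$ has full rank,
$$\|(W_h')^\dagger\|_F^2=\sum_i\delta_i^{-2}\ge k^2\Big/\sum_i\delta_i^2.$$
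The expectation of $\delta_i^2$ over this event is at most $\nu_h\le2d+h_0+1$. By Markov's inequality, $\|(W_h')^\dagger\|_F^2\ge\varepsilon k/\nu_h$ except with probability $\varepsilon+o(1)$.

Given $W_h'$, the columns of $Z_h$ are independent. By the Paley–Zygmund inequality, each has squared norm at least $\frac12\|(W_h')^\dagger\|_F^2$ with probability at least $c$. Take $h_0$ so large that $(1-c)^{h_0}\le\varepsilon$. Then, except with probability $2\varepsilon+o(1)$,
$$\kappa_X^2\ge1+c_\varepsilon\, l/(d+1)\ge\min(1,c_\varepsilon)\,p/(d+1).$$
Rescaling $\varepsilon$ completes the proof. ∎

### 2.2. The Universal Limit Law

Fix $d$. Let $\mathbf T_K^+$ and $\mathbf T_K^-$, $K\ge1$, be two independent sequences of $K\times K$ upper triangular matrices, each matrix being the trailing block of the next. Their entries are independent, with $N(0,1)$ above the diagonal and $\chi_{K+d},\dots,\chi_{1+d}$ on it. The matrices
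$$\mathbf X_K=V_{2K}\,{\rm diag}(\mathbf T_K^+,\mathbf T_K^-)V_{2K}^T$$
are the central sections of one infinite random double cone. Under (G), $X$ has the law of $\mathbf X_l$.

**Theorem 2.3.** *Fix $d\ge0$. As $l\to\infty$, the norm of $(2l)^{-1/2}\mathcal G_{\mathbf X_l}$ converges in probability to a random variable $\Lambda_d$. The norm of its restriction to centrosymmetric matrices converges in probability to a random variable $\Lambda_d^{\rm cs}$. Almost surely $0<\Lambda_d^{\rm cs}\le\Lambda_d<\infty$. For every model (S) with $m=n+2d$,*
$$n^{-1/2}\big(\kappa_X,\ \|G_X\|_2\big)\Rightarrow\big(\Lambda_d^{\rm cs},\ \Lambda_d\big).$$

Steps 2 and 3 below adapt the projection and sampling ideas of Tao and Vu [15]. The delocalization argument in Step 2 follows the method of Rudelson and Vershynin [13].

*Proof.* **Step 1: reduction to bounded dimension.** Let $X_K$ be the central $2K\times2K$ section of $X$. Let $N$ consist of the $2K$ central columns of $X^{-1}P_KX$, and put
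$$\Sigma_K=\frac{N^TN}{n}=V_{2K}\,{\rm diag}(\Sigma_K^+,\Sigma_K^-)V_{2K}^T,\qquad \Sigma_K^\pm=\frac{I+(Z_K^\pm)^TZ_K^\pm}{n}.$$
The central columns of $X^{-1}$ are $NX_K^{-1}$. So the nonzero part of $P_K\mathcal G_X(E)$ is $\mathcal G_{X_K}(E_KN)$, where $E_K$ consists of the central rows of $E$. The polar decomposition of $N$ now gives
$$n^{-1/2}\|P_K\mathcal G_X\|=\phi(X_K,\Sigma_K):=\max_{\|F\|_F=1}\big\|\mathcal G_{X_K}(F\Sigma_K^{1/2})\big\|_F .$$
The polar factors of $N$ are centrosymmetric. The same identity therefore holds for the restricted norms, with a function $\phi^{\rm cs}$ in which $F$ is required to be centrosymmetric. Both functions are continuous. By (2.2),
$$0\le\frac{\|G_X\|_2}{\sqrt n}-\phi(X_K,\Sigma_K)\le\frac{8\tau\alpha_K}{\sqrt K},\qquad 0\le\frac{\kappa_X}{\sqrt n}-\phi^{\rm cs}(X_K,\Sigma_K)\le\frac{8\tau\alpha_K}{\sqrt K}.\tag{2.3}$$

**Step 2: $X_M\Rightarrow\mathbf X_M$ for each fixed $M$.** For either half, let $H$ be the orthogonal complement of the range of $W_M'$. With probability tending to one, $\dim H=r:=M+d$. We claim that
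$$\max\{\|x\|_\infty:\ x\in H,\ \|x\|_2=1\}\to0\quad\text{in probability}.\tag{2.4}$$

Let $b_1,\dots,b_p\in\mathbb R^{p-r}$ be the rows of $W_M'$. Fix $s=\lfloor\sqrt p\rfloor$ disjoint sets of $s$ row indices each. For one such set $S$ and an index $i\notin S$, let $P$ be the projector onto the orthogonal complement of the rows outside $S\cup\{i\}$. It is independent of the rows in $S\cup\{i\}$. Its rank $r'$ is at least $s+1-r$, which exceeds $s/2$ for large $n$. By Lemma 1.1(ii),
$$\|Pb_i\|_2\ge\tfrac12\sqrt{r'},\qquad \big\|P[b_j]_{j\in S}\big\|_2\le C\sqrt{r'}$$
for all pairs $(S,i)$, except with probability at most $Cps\,e^{-cs}$. Given a unit vector $x\in H$ and an index $i$, choose $S\not\ni i$ with $\|x_S\|_2^2\le1/(s-1)$. Applying $P$ to $\sum_jx_jb_j=0$ gives $|x_i|\le C/\sqrt{s-1}$. This proves (2.4).

Condition on $W_M'$ for both halves, and let $U_\pm\in\mathbb R^{p\times r}$ be orthonormal bases of the two spaces $H$. The pair $(U_+^TW_{+,M}'',\,U_-^TW_{-,M}'')$ is a sum of $p$ independent centered terms, one for each row. Its covariance is the identity because the halves are uncorrelated. The sum of the third absolute moments of the terms is at most a constant times the largest row norm of $U_\pm$, which tends to zero by (2.4).

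By Lyapunov's central limit theorem, the pair converges to two *independent* standard Gaussian $r\times M$ matrices. Since $T_M^\pm$ is the $R$ factor of $U_\pm^TW_{\pm,M}''$, continuity and Lemma 1.1(iii) give $X_M\Rightarrow\mathbf X_M$.

**Step 3: a central section approximately determines $\Sigma_K$.** Fix $K\ge4$. For $M>K$, let $\Sigma_{K,M}$ be formed like $\Sigma_K$, with $X_M$ and $2M$ in place of $X$ and $n$. We claim that
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\big(\|\Sigma_K-\Sigma_{K,M}\|_F>\varepsilon\big)=0\qquad(\varepsilon>0).\tag{2.5}$$

Fix a half, put $k=l-K$, and let $z_1^T,\dots,z_k^T$ be the rows of $Z_K$. Back substitution shows that the corresponding matrix formed from $T_M$ consists of the last $M-K$ of these rows. The event $\mathcal E=\{\sigma_{\min}(W_K')\ge1/p\}$ has probability tending to one. Permuting the columns of $W_K'$ preserves $\mathcal E$ and permutes the $z_i$. Hence the matrices $Y_i=1_{\mathcal E}z_iz_i^T$ are exchangeable.

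On $\mathcal E$, row $i$ of $(W_K')^\dagger$ has norm $1/\delta_i$, where $\delta_i\geq 1/p$ is the distance of column $i$ from the span of the others. Since $\nu_K\ge5$, Lemma 1.1(i) gives
$$\mathbb E\|Y_i\|_F^2\le C'\,\mathbb E\big[1_{\mathcal E}\delta_i^{-4}\big]\le C'\Big(1+\int_1^{p^4}\big(C't^{-5/4}+e^{-cp}\big)\,dt\Big)\le C'',$$
with $C',C''$ independent of $n$. By the variance bound for sampling without replacement, the average of the last $M-K$ matrices $Y_i$ differs from the average of all $k$ by at most $(C''/(M-K))^{1/2}$ in $L^2$. On $\mathcal E$, these two averages differ from $2\Sigma_{K,M}^\pm$ and $2\Sigma_K^\pm$, respectively, by $O(1/M)$ in $L^2$. This proves (2.5).

**Step 4: passage to the limit.** Let $K\ge4$, and let $\boldsymbol\Sigma_{K,M}$ be formed from $\mathbf X_M$. By (2.5) for model (G), this sequence is Cauchy in probability as $M\to\infty$. Call its limit $\boldsymbol\Sigma_K$.

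The variable $\phi(\mathbf X_K,\boldsymbol\Sigma_K)$ is the limit in probability of $(2l)^{-1/2}\|P_K\mathcal G_{\mathbf X_l}\|$. It is therefore nondecreasing in $K$, and it is bounded in probability by Theorem 2.2. Thus it increases to a finite limit $\Lambda_d$. Define $\Lambda_d^{\rm cs}$ in the same way from $\phi^{\rm cs}$. Then (2.3) gives the asserted convergence in probability, and Theorem 2.2 gives positivity.

Under (S), the pair $(X_K,\Sigma_{K,M})$ is a continuous function of $X_M$. Step 2, (2.5) and Lemma 1.2 give $(X_K,\Sigma_K)\Rightarrow(\mathbf X_K,\boldsymbol\Sigma_K)$. A second application of Lemma 1.2, using (2.3) and letting $K\to\infty$, finishes the proof. ∎

### 2.3. Tails of the Limit Laws

**Theorem 2.4.** *For each fixed $d\ge 0$, as $t\to\infty$,*
$$\mathbb P(\Lambda_d^{\rm cs}>t)\sim\frac{t^{-(d+2)}}{\Gamma\big(\frac{d+4}2\big)},\qquad \mathbb P(\Lambda_d>t)\sim\frac{(2t)^{-(d+1)}}{\Gamma\big(\frac{d+3}2\big)}.$$
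*In particular, the tails for square matrices are $1/t^2$ and $1/(\sqrt\pi\,t)$.*

*Proof.* Let $\rho^{(\nu)}=\chi_\nu'/(\sqrt2\,\chi_\nu\chi_{\nu+1})$, where the three chi variables are independent. We have $\mathbb P(\chi_\nu<s)\le s^\nu/(2^{\nu/2}\Gamma(\nu/2+1))$, with asymptotic equality as $s\to0$. The duplication formula gives
$$\mathbb E\chi_\nu^\nu\;\mathbb E\chi_{\nu+1}^{-\nu}=\frac{\Gamma(\nu)\Gamma(1/2)}{\Gamma(\nu/2)\Gamma((\nu+1)/2)}=2^{\nu-1}.$$
Dominated convergence therefore yields
$$\mathbb P(\rho^{(\nu)}>t)\sim\frac{t^{-\nu}}{2\,\Gamma(\nu/2+1)}.\tag{2.6}$$

We may work under (G). By Lemma 1.1(iii), $\Sigma_K$ is independent of $X_K$, and each diagonal entry of $\Sigma_K^\pm$ converges in distribution to $1/(2\chi_{\nu_K}^2)$. By (2.2), $\|\Sigma_K\|_2^{1/2}\le4\tau\alpha_K$. By (2.1) and Hölder's inequality, the moments of $\tau\alpha_K$ of any fixed order less than $\nu_K$ are bounded in $n$.

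For $\kappa_X$, take $K=2$ and $\nu=d+2$. In either half write $T_2=\begin{bmatrix}a&\xi\\0&b\end{bmatrix}$. Direct calculation gives
$${\rm up}(FT_2^{-1}+T_2^{-T}F^T)T_2=\begin{bmatrix}f_{11}&f_{12}\\0&f_{22}\end{bmatrix}+\frac{f_{21}}a\begin{bmatrix}0&b\\0&-\xi\end{bmatrix}.$$
Substitute $F=E(\Sigma_2^\pm)^{1/2}$. As maps of $E$, the first term has norm at most $\|\Sigma_2\|_2^{1/2}$, and the second has norm
$$\rho_\pm=(\Sigma_2^\pm)_{11}^{1/2}\,\sqrt{b^2+\xi^2}\,/a.$$
The variables $\rho_\pm$ are independent, and each converges in distribution to $\rho^{(\nu)}$. By (2.3),
$$\big|n^{-1/2}\kappa_X-\max(\rho_+,\rho_-)\big|\le C\tau\alpha_2.$$
Pass to a subsequence along which $(n^{-1/2}\kappa_X,\rho_+,\rho_-)$ converges jointly. By Fatou's lemma, $\Lambda_d^{\rm cs}$ can be coupled with the maximum of two independent copies of $\rho^{(\nu)}$ so that the difference has a finite moment of order $\nu+\frac12$. Such a difference exceeds $\varepsilon t$ in modulus with probability $o(t^{-\nu})$, for every $\varepsilon>0$. The first assertion now follows from (2.6).

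For $\|G_X\|_2$, take $K=1$ and $\nu=d+1$. Here $\mathcal G_{X_1}(F)=\frac12(F+X_1^{-T}F^TX_1)$. In the basis $V_2$, write $X_1={\rm diag}(b_+,b_-)$ and $\Sigma_1^{1/2}={\rm diag}(s_+,s_-)$. The map $E\mapsto X_1^{-T}\Sigma_1^{1/2}E^TX_1$ transposes $E$ and multiplies its entries by $s_+$, $s_-$ and $\rho_\pm:=s_\pm b_\mp/b_\pm$. Hence
$$\big|n^{-1/2}\|G_X\|_2-\tfrac12\max(\rho_+,\rho_-)\big|\le C\tau\alpha_1.$$
Each $\rho_\pm$ converges in distribution to $\rho^{(\nu)}$. Since $\rho_+\rho_-=s_+s_-$, the smaller of the two is at most $4\tau\alpha_1$. In the limit, the tail of their maximum is therefore asymptotic to twice (2.6). The preceding coupling argument gives the second assertion. ∎

**Corollary 2.5.** *Fix $d\geq 0$, and let $W$ be an $(l+d)\times l$ matrix whose entries are independent copies of a fixed centered subgaussian variable of variance one. Then $\kappa_R(W)/\sqrt l$ converges to the law with distribution function $\mathbb P(\Lambda_d^{\rm cs}\le t/\sqrt2)^{1/2}$. Its tail is asymptotic to $2^{d/2}t^{-(d+2)}/\Gamma(d/2+2)$.*

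*Proof.* Take $W_+$ and $W_-$ to be independent copies of $W$. This is a model (S), and (1.3) gives $\mathbb P(\kappa_X\le s)=\mathbb P(\kappa_R(W)\le s)^2$. Apply Theorems 2.3 and 2.4. ∎

**Remark 2.6.** The variable $\Lambda_0^{\rm cs}$ has a finite mean, whereas $\Lambda_0$ does not. The heavier tail comes from the ratio $b_\mp/b_\pm$ of pivots belonging to different halves. It appears because $G_X$ also acts on perturbations that are not centrosymmetric.

## 3. Mixed and Component-wise Condition Numbers

For $(i,j)$ in the double cone, let $g_{ij}\in\mathbb R^{m\times n}$ be the row of $G_X$ belonging to $x_{ij}$, arranged as a matrix. With $h=h(i)$ and $q_i=Qe_i$, equation (1.2) gives
$$g_{ij}=q_i\,(X^{-1}\bar P_hXe_j)^T+(Q\bar P_hXe_j)\,(X^{-1}e_i)^T.\tag{3.1}$$
Put $\|g\|_A=\sum_{r,s}|a_{rs}||g_{rs}|$, so that $\|g\|_A\le\|A\|_F\|g\|_F$. The expressions in [7, (3.2)] are
$$m_X=\frac{\max_{i,j}\|g_{ij}\|_A}{\|X\|_{\max}},\qquad c_X=\max_{i,j}\frac{\|g_{ij}\|_A}{|x_{ij}|}.$$
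Define $m_X^{\rm cs}\le m_X$ and $c_X^{\rm cs}\le c_X$ by replacing $g_{ij}$ with $g_{ij}^{\rm cs}=\frac12(g_{ij}+Jg_{ij}J)$. These are the exact condition numbers for centrosymmetric perturbations. Indeed, $\|g_{ij}^{\rm cs}\|_A$ is the maximum of $\langle g_{ij},E\rangle$ over centrosymmetric $E$ with $|E|\le|A|$.

In this section, for a row of depth $h$, we write
$$k=l-h,\qquad\lambda=\sqrt{p-k},\qquad\omega_k=\frac{2k}{\lambda}\sqrt{\frac p\pi}.$$
Given $\eta>0$, we call the row a *bulk row* if $\eta p\le k\le(1-\eta)p$.

**Lemma 3.1.** *Assume (G), let $n\to\infty$ with $n/m\to y\in(0,1]$, and fix $\eta>0$. The following hold in probability, uniformly over entries in bulk rows. If $h(j)<h(i)$, then*
$$\|g_{ij}\|_A/\omega_k\to1,\qquad\|g_{ij}^{\rm cs}\|_A/\omega_k\to3/4.$$
*If $h(j)=h(i)$, then $\|g_{ij}\|_A/\omega_k\le2/\pi+o(1)$.*

*Proof.* **Step 1: simplifying (3.1).** By Lemma 1.1 and Gaussian concentration, with probability tending to one,
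$$\|A\|_2=O(\sqrt n),\qquad\big\||A|-\pi^{-1/2}\mathbf 1\mathbf 1^T\big\|_2=O(\sqrt n),\qquad\|X^{-1}\Pi_h\|_2\le\beta_{h-1}=O(n^{-1/2})\tag{3.2}$$
for all bulk rows. With the same uniformity, $\Pi_hXe_r=\lambda e_r+O(\sqrt{\log n})$ if $h(r)=h$, and $\Pi_hXe_r=O(\sqrt{\log n})$ if $h(r)<h$.

For $h(r)\le h$, write $v_r=X^{-1}P_hXe_r=e_r-z_r$. The vector $z_r$ is supported on the $2k$ indices of depth greater than $h$, and $\|z_r\|_2\le\beta_h\|A\|_2=O(1)$. The preceding estimates give
$$\lambda X^{-1}e_r=v_r+o(1)\qquad\text{if }h(r)=h.\tag{3.3}$$
Put $u=QP_{h-1}Xe_j/\lambda$. Up to an error $o(1)$ in the Frobenius norm, (3.1) becomes
$$g_{ij}=q_iv_j^T+uv_i^T\quad(h(j)<h),\qquad g_{ij}=\tfrac12(q_iv_j^T+q_jv_i^T)\quad(h(j)=h).\tag{3.4}$$
This error changes $\|\cdot\|_A$ by $o(n)$. Replacing each $v_r$ by $-z_r$ affects at most two columns and changes $\|\cdot\|_A$ by $O(\sqrt n)$. Both changes are negligible, since $\omega_k$ has order $n$.

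**Step 2: the vectors have Gaussian profiles.** Suppose $h(j)<h$. Let $\mu$ be the empirical distribution of the $m$ rows of $\sqrt m\,[q_i,u,Jq_i,Ju]$. Let $\mu'$ be that of the $2k$ rows of depth greater than $h$ of $\sqrt2\lambda\,[z_j,z_i,Jz_j,Jz_i]$. We show that both converge to the standard Gaussian measure $\gamma$ on $\mathbb R^4$ in the quadratic Wasserstein distance, uniformly in $(i,j)$.

Let $q^\pm,u^\pm,z_j^\pm,z_i^\pm$ be the corresponding vectors for the halves. Thus $q^\pm$ is column $k+1$ of $Q_\pm$. The vector $\lambda u^\pm$ is the component of column $\min(j,n+1-j)$ of $W_\pm$ orthogonal to the first $k+1$ columns. The vectors $z_j^\pm,z_i^\pm$ are two distinct columns of $Z_h^\pm$. Put
$$U_\pm=\sqrt p\,[q^\pm,u^\pm],\qquad Y_\pm=\lambda[z_j^\pm,z_i^\pm].$$
By (1.1), $\mu$ is the average of two orthogonal images of the row distribution of $[U_+,U_-]$. The same holds for $\mu'$ and $[Y_+,Y_-]$.

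The two signs are independent. The laws of $U_\pm$ and $Y_\pm$ are invariant under orthogonal transformations on the left, as one sees by replacing $W$ with $OW$, or $W_h'$ with $W_h'O^T$. Moreover, $q^\pm\perp u^\pm$, and $\lambda^2\|u^\pm\|_2^2$ has law $\chi^2_{p-k-1}$. By Lemma 1.1(iii), $\|Y_\pm x\|_2^2$ has the law of $\lambda^2\chi_k^2/\chi^2_{p-k+1}$ for every fixed unit vector $x$. Hence $U_\pm^TU_\pm/p$ and $Y_\pm^TY_\pm/k$ are within any fixed distance of $I_2$, except with exponentially small probability.

A left-invariant $N\times2$ matrix $Y$ can be represented as $\Omega(\Omega^T\Omega)^{-1/2}(Y^TY)^{1/2}$ with $\Omega$ standard Gaussian. It therefore suffices to consider the rows of a standard Gaussian $N\times4$ matrix, where $N=p$ or $N=k$. The Wasserstein distance of their empirical distribution from $\gamma$ tends to zero in probability and is an $N^{-1/2}$-Lipschitz function of the matrix. By Gaussian concentration, it exceeds any fixed $\varepsilon$ with exponentially small probability. A union bound over the at most $n^2$ pairs proves the claim.

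The same argument with one column in place of two covers the individual vectors $q_r$ and $z_r$ needed when $h(j)=h$.

**Step 3: averaging against $|A|$.** This step is deterministic. Let $f(x,x')=|x^TMx'|$ for a fixed matrix $M$, and let $x_r,x_s'$ be the rows defining $\mu,\mu'$. If (3.2) holds and $\mu,\mu'\to\gamma$ in the quadratic Wasserstein distance, then
$$\frac1{2km}\sum_{r,s}|a_{rs}|f(x_r,x_s')\to\frac1{\sqrt\pi}\iint f\,d\gamma\,d\gamma.\tag{3.5}$$

To see this, approximate $f$ within $\varepsilon$ in $L^2(\gamma\otimes\gamma)$ by a finite sum $f_0$ of products of bounded continuous functions of $x$ and of $x'$. For $f_0$, the limit follows from the second estimate in (3.2). The contribution of $f-f_0$ is at most
$$\|A\|_F(2km)^{-1/2}\|f-f_0\|_{L^2(\mu\otimes\mu')}.$$
Its upper limit is $O(\varepsilon)$, because $(f-f_0)^2$ is bounded by a multiple of $(1+\|x\|_2^2)(1+\|x'\|_2^2)$ and hence is uniformly integrable. This proves (3.5).

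By (3.4), the functions needed are $|x_1x_1'+x_2x_2'|$ for $g_{ij}$, $\frac12|x^Tx'|$ for $g_{ij}^{\rm cs}$, and $|x_1x_1'|$ for a single rank-one term. Their Gaussian means are $1$, $3/4$ and $2/\pi$. Undoing the normalization multiplies these means by $2km/(\sqrt\pi\sqrt{2m}\,\lambda)=\omega_k$. The case $h(j)=h$ follows by the triangle inequality. ∎

**Theorem 3.2.** *Assume (G), and let $n\to\infty$ with $n/m\to y\in(0,1]$. Then $c_X^{\rm cs}/c_X\to3/4$ in probability, and for every $t>0$,*
$$\mathbb P(c_X\le tn^3)\to\exp\Big(-\frac{I(y)}{\pi t}\Big),\qquad I(y)=\int_0^1\frac{s(1-s)}{\sqrt{1-ys}}\,ds.\tag{3.6}$$
*In particular, $\mathbb P(c_X^{\rm cs}\le tn^3)\to e^{-1/(5\pi t)}$ for square matrices. If $y<1$, then also, in probability,*
$$\frac{m_X}{\sqrt n}\to\sqrt{\frac{2y}{\pi(1-y)}},\qquad\frac{m_X^{\rm cs}}{m_X}\to\frac34 .\tag{3.7}$$

*Proof.* By symmetry it suffices to consider rows $i=k+1\le l$. By (1.1) and Lemma 1.1(iii), their entries with $h(j)<h(i)$ are independent $N(0,1/2)$ variables. Row $k+1$ has $2(l-k-1)$ of them. Every entry in the double cone has a density bounded by an absolute constant.

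We first discard the exceptional entries. Lemma 2.1 with $K=h-1$ gives
$$\|g_{ij}\|_F\le8\tau\alpha_0\sqrt{p/(p-k)}.\tag{3.8}$$
Given $\varepsilon>0$, there is thus a constant $L$ such that, for large $n$ and with probability at least $1-\varepsilon$, all entries satisfy $\|g_{ij}\|_A\le Ln\sqrt{p/(p-k)}$. The probability that some entry outside the bulk rows has $\|g_{ij}\|_A/|x_{ij}|>tn^3$ is therefore at most
$$\varepsilon+\frac{CL}{tn}\sum_{k\ \text{not bulk}}\sqrt{\frac p{p-k}}\le\varepsilon+\frac{C_yL\sqrt\eta}{t}+o(1).$$
The same union bound gives $\varepsilon+o(1)$ for the entries with $h(j)=h(i)$, since there are only two in each row.

For the remaining entries, Lemma 3.1 replaces the numerators of $c_X$ and $c_X^{\rm cs}$ by $\omega_k$ and $\frac34\omega_k$. Since $\mathbb P(|x_{ij}|<s)\sim2s/\sqrt\pi$ as $s\to0$, independence gives
$$-\log\mathbb P\Big(\max\frac{\omega_k}{|x_{ij}|}\le tn^3\Big)=\frac{1+o(1)}{\pi t\,l^3}\sum_{k\ \text{bulk}}\frac{k(l-k-1)}{\sqrt{1-k/p}}.$$
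Let $n\to\infty$, then $\eta\to0$, and then $\varepsilon\to0$. This proves (3.6). The limit law has no mass at zero, so the discarded entries are also negligible in the ratio $c_X^{\rm cs}/c_X$, which tends to $3/4$. The square case follows from $I(1)=4/15$.

Now let $y<1$ and take $\eta<\min(y,1-y)$. For large $n$, the only rows outside the bulk have $k<\eta p$. By (3.1), $g_{ij}$ has at most $2k+3$ nonzero columns, so
$$\|g_{ij}\|_A\le\sqrt{2k+3}\,\|A\|_2\|G_X\|_2.$$
By Theorem 2.2, for these rows this is at most $\sqrt\eta\,n$ times a variable that is bounded in probability, with a bound independent of $\eta$.

In the bulk, $\omega_k$ increases with $k$, and $\omega_{l-2}\sim\omega_{l-1}\sim n/\sqrt{\pi(1-y)}$. The entries with $h(j)=h(i)$ affect neither maximum, because $2/\pi<3/4$. Finally, $\|X\|_{\max}/\sqrt p\to1$ in probability by Lemma 1.1(iii). Letting $\eta\to0$ gives (3.7). ∎

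To avoid forming $G_X$, the upper bound
$$m_X^{\rm upp}=\frac{\big\|{\rm upx}(M+M^T)|X|\big\|_{\max}}{\|X\|_{\max}},\qquad M=|Q^T||A||X^{-1}|,$$
is proposed in [7, (3.4)]. For tall Gaussian matrices it has the wrong order.

**Corollary 3.3.** *Assume (G), and let $n\to\infty$ with $n/m\to y\in(0,1)$. There is $c_y>0$ such that $m_X^{\rm upp}\ge c_y\sqrt n\,m_X$ with probability tending to one.*

*Proof.* Let $i=\lfloor l/4\rfloor$ and $l/3\le r\le l/2$. By (3.3) and the one-column form of (3.5), uniformly in $r$,
$$M_{ir}=\|q_i(X^{-1}e_r)^T\|_A=\Big(\frac2\pi+o(1)\Big)\frac{\omega_{r-1}}{\sqrt{p-r+1}},$$
which has order $\sqrt n$. By the law of large numbers, $\sum_r|x_{rl}|$ has order $n$. The $(i,l)$ entry of ${\rm upx}(M+M^T)|X|$ is at least $\sum_rM_{ir}|x_{rl}|$, which has order $n^{3/2}$. Hence $m_X^{\rm upp}$ is at least of order $n$. Now apply (3.7). ∎

**Remark 3.4.** Inequality (3.8) holds under (S) for all even $m\ge n$. The two rows of depth $h$ contain $4h$ entries of the cone, and $p-k\ge h$. Summing squares gives $\|G_X\|_F^2\le64\tau^2\alpha_0^2\,mn$. The centrosymmetric matrices form a space of dimension $mn/2$. A perturbation in an independent, uniformly random centrosymmetric direction therefore has mean-square first-order amplification at most $128\tau^2\alpha_0^2$. This is bounded in probability, even when the worst direction is amplified by order $\sqrt n$.

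## 4. Comparison with Numerical Experiments

We report no new computations, but compare the results with the data in [7]. The entry distribution is not specified there and need not be centered, so the comparison is only indicative.

Table 2 of [7] lists $1+2\|G_X\|_2$ for square matrices. Its values give the following.

| $n$ | 10 | 10 | 20 | 20 | 30 | 30 | 100 | 110 | 120 |
|---|---|---|---|---|---|---|---|---|---|
| reported ${\rm cond}(A)$ | 46 | 88 | 306 | 309 | 739 | 244 | 3263 | 1377 | 2906 |
| $\Vert G_X\Vert_2/\sqrt n$ | 1.09 | 2.96 | 3.80 | 4.14 | 2.00 | 1.25 | 1.52 | 1.34 | 2.83 |

The last row fluctuates without a visible trend, in agreement with Theorem 2.3. In Tables 1 and 2 of [7], the ratio $\|\Delta X\|_F/\|\Delta A\|_F$ lies between 0.9 and 1.5, which is consistent with Remark 3.4. In Table 4 of [7], $m_X/\sqrt n$ lies between 0.9 and 1.6, while $m_X^{\rm upp}/m_X$ is 2.0 at $n=10$ and 3.9 at $n=100$.

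## 5. Conclusion

For square centrosymmetric matrices of even order in model (S), the norm-wise condition number of $X$ has order $\sqrt n$, whereas the bound through $\kappa_2(A)$ has order $n$. Its limit law is determined by a single infinite Gaussian double cone, even when the two halves of the matrix are dependent. For Gaussian matrices with proportional dimensions, the component-wise condition number has order $n^3$ and an explicit Fréchet limit, and the known formula exceeds the structured value by the asymptotic factor $4/3$.

We have obtained the tails of $\Lambda_d$ and $\Lambda_d^{\rm cs}$, but not their distribution functions in closed form. Odd dimensions, entries with nonzero mean, and the factor $Q$ are not treated here.
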